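# Can thresholds and parities of AC⁰ be learned with larger savings?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Servedio and Tan showed that size-$S$ depth-$(d+1)$ LTF-of-$\mathsf{AC}^0$ and Parity-of-$\mathsf{AC}^0$ circuits can be learned from equivalence queries with savings $n/O(\log S)^{d-1}$ over the naive $2^n$ running time. Chen, Fatehpuria, Patel and Servedio recently obtained savings $\Omega(n)$ for one special case, polynomial-size depth-three AND/OR circuits. We improve the savings for both of the original classes, at every constant depth $d+1\ge 3$. In more detail:

1. We prove a multi-switching lemma for width-$w$ DNFs whose failure probability stays exponentially small when many more than a $1/w$ fraction of the variables are left free. Its conclusion is a common decision list with exact low-degree polynomials at the leaves.
2. We use it to increase the Servedio–Tan savings by a factor of $\Omega(\log n)$, for sizes up to $2^{n^{\Omega(1/d)}}$. In particular, arbitrary-weight thresholds and parities of DNFs and CNFs, of total size $n^\gamma$, are learnable in time $2^{(1-\Omega(1/\gamma))n}$. The output gate may even be a polynomial threshold function or an $\mathbb F_2$ polynomial of degree $n^{0.99}$.
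3. For thresholds and parities of polynomially many DNFs and CNFs of width $o(\log n)$, the lemma gives a deterministic $2^{o(n)}$-time learning algorithm.

## 1 Introduction

Any Boolean function can be learned in time about $2^n$ by writing down its truth table. Servedio and Tan [ST17] asked, for circuit classes with no known subexponential-time distribution-free learner, how large a *savings* $s$ is possible in a running time of the form $2^{n-s}$. Their Theorem 3 concerns circuits of size $S$ in which a linear threshold function (LTF) or a parity gate sits on top of $d$ layers of AND and OR gates. It learns these circuits from equivalence queries in time
$$S\cdot 2^{\,n-n/O(\log S)^{d-1}}. \tag{1}$$
Already for polynomial-size circuits of depth three ($d=2$), this is $2^{(1-o(1))n}$.

To our knowledge the only improvement on (1) for $d\geq 2$ is due to Chen, Fatehpuria, Patel and Servedio [CFPS26]. They learn depth-three AND/OR circuits of size $n^\gamma$ in time $2^{(1-\Omega(1/\gamma))n}$. Their method approximates each depth-two subcircuit pointwise and adds up the approximators.

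This works because an OR gate tolerates inverse-polynomial errors in its inputs. It does not cover either of the output gates in (1). An LTF on $M$ inputs may have margin exponentially small in $M$, and a parity on $M$ inputs has threshold degree $M$, where $M$ can be much larger than $n$.

**This work: Exact representations under milder restrictions.** The savings in (1) is, up to a factor $2^{O(d)}$, the number of variables that survive a random restriction. In the last round of that restriction, DNFs of width $w\approx\log S$ are turned into decision trees by leaving a $p=\Theta(1/w)$ fraction of the variables free. We show that one can take $p=\Theta((\log n)/w)$ and still obtain a representation that is exact and learnable. Since the representation is exact, neither the weights nor the fan-in of the output gate are an obstacle.

**An instructive example.** Let $g$ be an OR of $n/w$ parities on disjoint blocks of $w$ variables. This is a width-$w$ DNF. With probability at least $(1-e^{-pw})^{n/w}$ every block keeps a free variable, and then the restriction of $g$ has full degree and full decision tree depth. When $pw\to\infty$ this probability is $2^{-o(n/w)}$, so memorizing the exceptional subcubes would cost more than we gain.

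However, $g$ is a *decision list* of width $w$: test its terms one at a time. This suggests replacing trees by lists. The difficulty is to find one narrow list that simplifies a whole family of DNFs, when the family has many more members than there are variables.

**Relation to previous work: mild restrictions.** Lovett, Wu and Zhang [LWZ20] and Rossman [Ros21] bound the expected size of a DNF or decision list after a mild random restriction. OpenAI's depth-three lower bound [Ope26] writes a restricted CNF as a signed combination of narrow CNFs with small expected coefficient mass. Our application needs a different kind of statement, with one structure common to many DNFs and an exponentially small failure probability.

Decision lists with simple functions at their leaves were used by Bshouty [Bsh96] to learn DNFs. Hellerstein and Servedio [HS07] used this approach for thresholds and parities of conjunctions.

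### 1.1 Our techniques and results

Say that a Boolean function $G$ is a *degree-$\Delta$ gate* if it is a polynomial threshold function (PTF) of degree at most $\Delta$ with arbitrary real coefficients, or an $\mathbb F_2$ polynomial of degree at most $\Delta$. LTFs and parities have $\Delta=1$. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $d\ge2$ and $\Delta\ge1$, and suppose that*
$$b:=\left\lfloor \log\frac{n}{\Delta\,(C\log S)^{d+1}}\right\rfloor\ \ge\ 1 .$$
*Then size-$S$ depth-$(d+1)$ $G\circ\mathsf{AC}^0$ circuits, where $G$ is an unknown degree-$\Delta$ gate, can be exactly learned by a randomized algorithm that uses only equivalence queries and runs in time*
$$2^{\,n-\,b\,n/(C\log S)^{d-1}} .$$

For constant $d$ and $\varepsilon>0$, we have $b=\Omega(\log n)$ whenever $\Delta(\log S)^{d+1}\le n^{1-\varepsilon}$. At polynomial size the savings compare as follows.

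| Class | Previous savings | Theorem 1 |
|---|---|---|
| LTF-of-$\mathsf{AC}^0$, depth 3 | $\Omega(n/\log n)$ [ST17] | $\Omega(n)$ |
| Parity-of-$\mathsf{AC}^0$, depth 3 | $\Omega(n/\log n)$ [ST17] | $\Omega(n)$ |
| Either class, or $\mathsf{AC}^0$ itself, depth $d+1\ge4$ | $\Omega(n/\log^{d-1}n)$ [ST17] | $\Omega(n/\log^{d-2}n)$ |

For depth-three AND/OR circuits of size $n^\gamma$, Theorem 1 matches the $\Omega(n/\gamma)$ savings of [CFPS26].

The theorem also gives savings $\Omega(n)$ for polynomial-size depth-four AND/OR circuits in which the gates feeding the output have fan-in at most $n^{2-\varepsilon}$. To see this, take $G$ to be the top two layers. A DNF or CNF with $S$ terms of width $u$ has threshold degree $O(\sqrt u\log S)$ [KS04]. We do not obtain linear savings for general depth-four circuits.

When the depth-two subcircuits are narrow we get subexponential time.

**Theorem 2.** *Let $F$ be an LTF or a parity of $M$ DNFs and CNFs of width at most $w$ over $n$ variables, and let*
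$$E=\min\left\{n,\ 34\,n^{w/(w+1)}\lceil\log 2M\rceil^{1/(w+1)}\right\}.$$
*Then $F$ can be exactly learned from equivalence queries in deterministic time $2^{O(E\log(2n/E))}$. In the LTF case, $F$ has threshold degree at most $2E$.*

The case $w=1$ is the setting of [HS07]. The exponent $w/(w+1)$ also appears in the approximate degree bounds for a single DNF in [She20, CFPS26], which give comparable conclusions when the output gate is a low-weight LTF.

Both theorems follow from a new switching lemma, Theorem 3. Its proof has three steps.

1. We assign to each restriction $\rho$ the least width $\tau(\rho)$ of a decision list that simplifies all the DNFs. If $\tau(\rho)>0$, there is a *core* of inputs on which the greedy construction of a narrower list gets stuck. Fixing $u$ more variables consistently with a point of the core lowers $\tau$ by at most $u$.
2. Some DNF has high degree on the core. We show that this yields many short extensions of $\rho$ that are consistent with the core, and that $\rho$ can be recovered from each with little extra information.
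3. We count these extensions after reweighting every restriction by $2^{\tau(\rho)}$. By the first step this costs only a factor of two per fixed variable. The count gives $\mathbf E[2^{\tau(\boldsymbol\rho)}]\le2$.

The counting follows Razborov's encoding proof of the switching lemma [Raz95], in the weighted form described by Thapen [Tha22]. The use of inclusion-minimal extensions is borrowed from the fragment arguments of [ALWZ21, PP24]. The greedy construction of decision lists goes back to Rivest [Riv87]. The new ingredient is to encode toward the core while reweighting by the quantity being bounded. This allows the failure probability to be far smaller than $2^{-D}$, where $D$ is the degree at the leaves.

## 2 Preliminaries

**The learning model.** We use exact learning from equivalence queries, or equivalently mistake-bound learning [Ang88, Lit88]. The learner maintains a hypothesis. As long as it differs from the target, the learner receives an adversarially chosen point of disagreement and may update the hypothesis. As in [CFPS26], we charge both for updating the hypothesis and for evaluating it on each counterexample.

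A randomized learner has running time $T$ if, for every target, it finishes within $O(T\log(1/\delta))$ steps with probability at least $1-\delta$. The learner knows the parameters of the class and the type of the output gate (PTF or $\mathbb F_2$ polynomial). A standard conversion turns such a learner into a distribution-free PAC learner; see [ST17, Section 2].

**Circuits and restrictions.** Logarithms are base two. A size-$S$ depth-$(d+1)$ $G\circ\mathsf{AC}^0$ circuit applies $G$ to nodes of an AND/OR circuit of depth $d$ with at most $S$ nodes. We count input literals as nodes, so $S\ge n$ and $G$ has fan-in at most $S$.

We regard both terms and restrictions as consistent sets of literals, and we identify $x\in\{0,1\}^n$ with the set of $n$ literals it satisfies. The subcube of a restriction $\rho$ is $[\rho]=\{x:\rho\subseteq x\}$. The distribution $\mathcal R_p$ leaves each variable free independently with probability $p$ and assigns the others uniformly. It gives $\rho$ probability
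$$\mu_p(\rho)=p^{\,n-|\rho|}\left(\tfrac{1-p}{2}\right)^{|\rho|}.$$

**Lists.** An *$E$-list* is a sequence $(T_1,\varphi_1),\dots,(T_L,\varphi_L)$ with the following properties.

- The $T_j$ are terms of width at most $E$, and every input satisfies at least one of them.
- The $\varphi_j$ are all PTFs of degree at most $E$, or all $\mathbb F_2$ polynomials of degree at most $E$.

On input $x$ the list outputs $\varphi_j(x)$, where $T_j$ is the first term that $x$ satisfies.

**Observation 2.1.** *A list with terms of width at most $u$ and PTFs of degree at most $D$ computes a PTF of degree at most $u+D$.*

Indeed, represent $\varphi_j$ as the sign of a polynomial $P_j$ with no zero on the cube. The polynomial $\sum_j\xi^jT_jP_j$ then has the right sign everywhere, for small enough $\xi>0$.

**Results that we use.** The first is standard; see [MT94, HSW92] and [ST17, Fact 3.3].

**Fact 2.2.** *Degree-$E$ PTFs and degree-$E$ $\mathbb F_2$ polynomials over $\ell$ variables can be exactly learned from equivalence queries in deterministic time $\mathrm{poly}\big(\binom{\ell}{\le E}\big)$.*

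The second is the usual bound on decision tree depth in terms of certificate complexity; see [BdW02].

**Fact 2.3.** *Suppose every 1-input of a Boolean function has a certificate of size at most $w$, and every 0-input has one of size at most $r$. Then its decision tree depth, and hence its real degree, is at most $wr$.*

The third is a consequence of Håstad's multi-switching lemma [Hås14]; see also [IMP12].

**Fact 2.4** ([ST17, Corollary 3.2])**.** *Let $H$ be any Boolean function and $F$ a size-$S$ depth-$(e+1)$ $H\circ\mathsf{AC}^0$ circuit. Let $p=\frac1{48}(48\log S)^{-(e-1)}$ and $t\ge1$. Except with probability $eS2^{-t}$ over $\boldsymbol\rho\leftarrow\mathcal R_p$, the function $F\upharpoonright\boldsymbol\rho$ is computed by a decision tree of depth $2^et$, each of whose leaves is labeled by $H$ applied to decision trees of depth $\log S$.*

## 3 Beyond $p=1/w$: Switching to decision lists

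Fix a family $g_1,\dots,g_M$ of Boolean functions and a degree bound $D$. Call a set $X\subseteq\{0,1\}^n$ *simple* if every $g_i$ agrees on $X$ with some integer polynomial of degree at most $D$. Singletons are simple, and subsets of simple sets are simple.

A *$t$-cover* of a restriction $\rho$ is a sequence of restrictions $\sigma_1,\dots,\sigma_L\supseteq\rho$ such that

- $|\sigma_j\setminus\rho|\le t$ for every $j$;
- the subcubes $[\sigma_j]$ cover $[\rho]$;
- every *cell* $[\sigma_j]\setminus\bigcup_{i<j}[\sigma_i]$ is simple.

Let $\tau(\rho)$ be the least integer $t\ge0$ for which $\rho$ has a $t$-cover. Covering by singletons shows that $\tau(\rho)\le n$.

**Theorem 3** (Multi-switching to decision lists)**.** *Let $g_1,\dots,g_M$ be DNFs and CNFs of width at most $w$, where $w\geq1$, and let $0<p<1$. Put*
$$\theta=\frac{4p}{1-p},\qquad k=\lceil\log 2M\rceil,\qquad A=\left\lceil w\theta(1+\theta)^{w-1}\right\rceil,\qquad D=2wkA .$$
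*Then for every integer $t\ge1$,*
$$\Pr_{\boldsymbol\rho\leftarrow\mathcal R_p}[\tau(\boldsymbol\rho)\ge t]\le2^{-t}.$$

There is no constraint on $pw$, and $D$ does not depend on $t$. For $p\le1/2$ we have $D=O(w\log 2M)\cdot 2^{O(pw)}$. Appendix A shows that an exponential dependence on $pw$ is necessary.

### 3.1 Cores

**Lemma 3.1.** *If $\tau(\rho)\ge1$, then there is a set $X_\rho\subseteq[\rho]$ such that*

1. *$X_\rho$ is not simple;*
2. *every restriction $\sigma\supseteq\rho$ whose subcube meets $X_\rho$ satisfies $\tau(\sigma)\ge\tau(\rho)-|\sigma\setminus\rho|$.*

*Proof.* Start with $X=[\rho]$. As long as there is a restriction $\pi\supseteq\rho$ with $|\pi\setminus\rho|\le\tau(\rho)-1$ for which $X\cap[\pi]$ is nonempty and simple, delete $[\pi]$ from $X$. Let $X_\rho$ be the set that remains.

If $X_\rho$ were empty, the chosen restrictions would form a $(\tau(\rho)-1)$-cover of $\rho$. So it is nonempty. It is not simple, since otherwise the process could continue with $\pi=\rho$.

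Now let $\sigma\supseteq\rho$ be such that $[\sigma]$ meets $X_\rho$. Take a $\tau(\sigma)$-cover of $\sigma$, and let $\pi$ be its first member whose subcube meets $X_\rho$. Then $X_\rho\cap[\pi]$ is nonempty and lies in the cell of $\pi$, so it is simple. Because the process has stopped,
$$\tau(\rho)\le|\pi\setminus\rho|\le\tau(\sigma)+|\sigma\setminus\rho|.\qquad\square$$

### 3.2 High degree yields many critical literals

Let $g$ be a DNF and $\alpha$ a restriction that contains no term of $g$. A literal $v$ is *critical for $\alpha$* if $\alpha\cup\{v\}$ contains a term of $g$.

**Lemma 3.2.** *Let $g$ be a DNF of width at most $w$, let $X\subseteq[\rho]$, and let $r\ge1$ be an integer. Suppose that no integer polynomial of degree at most $wr$ agrees with $g$ on $X$. Then there are a point $x\in X$ and a restriction $\alpha$ with $\rho\subseteq\alpha\subseteq x$, such that $\alpha$ contains no term of $g$ and at least $r$ literals of $x\setminus\alpha$ are critical for $\alpha$.*

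*Proof.* Suppose there are no such $x$ and $\alpha$. For a restriction $\sigma$, let $h(\sigma)=1$ if $\sigma$ contains a term of $g$, and let $h(\sigma)=0$ otherwise. For each consistent set $U$ of literals on the free variables of $\rho$, define the integer
$$c(U)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,h(\rho\cup W).$$
Viewing a literal as the polynomial $x_j$ or $1-x_j$, put
$$q=\sum_{|U|\le wr}c(U)\prod_{v\in U}v .$$
We show that $q$ agrees with $g$ on $X$, which contradicts the hypothesis.

Fix $x\in X$ and consider the monotone Boolean function $\phi(W)=h(\rho\cup W)$ on subsets $W\subseteq x\setminus\rho$. Its 1-inputs have certificates of size at most $w$.

If $W$ is a maximal 0-input, then every literal of $x\setminus(\rho\cup W)$ is critical for $\rho\cup W$. So there are fewer than $r$ of these literals. Their absence certifies the value 0 on $W$ and on all its subsets. Hence every 0-input has a certificate of size less than $r$, and Fact 2.3 gives $\deg\phi\le wr$.

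By Möbius inversion, the coefficients of the multilinear expansion of $\phi$ are the numbers $c(U)$ with $U\subseteq x\setminus\rho$. Those with $|U|>wr$ therefore vanish, and
$$g(x)=\phi(x\setminus\rho)=\sum_{U\subseteq x\setminus\rho}c(U)=q(x).\qquad\square$$

### 3.3 Proof of Theorem 3

Negating a member of the family does not change which sets are simple. So we may assume that every $g_i$ is a DNF, and we fix an order on its terms. Put $r=2kA$, so that $D=wr$.

Give each restriction the weight
$$\omega(\rho)=\mu_p(\rho)\,2^{\tau(\rho)},$$
and call $\rho$ *bad* if $\tau(\rho)\ge1$. Let $Z$ be the total weight and $Z_{\rm bad}$ the total weight of the bad restrictions. We will show that $Z_{\rm bad}\le Z/2$.

**Encoding.** Let $\rho$ be bad. The set $X_\rho$ of Lemma 3.1 is not simple, so Lemma 3.2 applies to it and some $g_i$. Fix such an $i$, the resulting $x\in X_\rho$ and $\alpha$, and a set $R\subseteq x\setminus\alpha$ of exactly $r$ critical literals.

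For each $k$-element subset $V\subseteq R$, choose an inclusion-minimal $\beta$ with $\rho\subseteq\beta\subseteq\alpha$ such that every $v\in V$ is critical for $\beta$. One exists because $\alpha$ has this property. Since $\beta\subseteq\alpha$, it contains no term of $g_i$. Define
$$\sigma=\beta\cup V,\qquad U=\beta\setminus\rho,$$
and encode the pair $(\rho,V)$ by the tuple $(\sigma,i,V,U)$. The encoding is injective, because $\rho=\sigma\setminus(V\cup U)$.

We have $\rho\subseteq\sigma\subseteq x$, so $\sigma$ is a restriction whose subcube meets $X_\rho$. It fixes $k+|U|$ more variables than $\rho$. Lemma 3.1 now gives
$$\omega(\rho)\le\left(\frac{2p}{1-p}\right)^{k+|U|}\mu_p(\sigma)\cdot2^{\tau(\sigma)+k+|U|}=\theta^{\,k+|U|}\,\omega(\sigma). \tag{2}$$

**Counting the choices of $V$.** Fix $\sigma$ and $i$, and let $\mathcal T$ be the collection of terms of $g_i$ contained in $\sigma$. In any tuple that occurs, $V$ meets every member of $\mathcal T$, because $\sigma\setminus V=\beta$ contains no term. No proper subset of $V$ does so: for each $v\in V$, a term contained in $\beta\cup\{v\}$ meets $V$ only in $v$.

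We can therefore list $V$ in $k$ steps. At each step, take the first member of $\mathcal T$ that avoids all the literals listed so far, and name a literal of $V$ in it. Each step has at most $w$ options. So at most $w^k$ sets $V$ occur with the given $\sigma$ and $i$.

**Counting the choices of $U$.** Now fix $V$ as well. This determines $\beta=\sigma\setminus V$. For $v\in V$, let $T_v$ be the first term of $g_i$ contained in $\beta\cup\{v\}$. It must contain $v$. Put
$$Y=\bigcup_{v\in V}(T_v\setminus\{v\}).$$
The set $Y$ is determined by $(\sigma,i,V)$, is contained in $\beta$, and has at most $k(w-1)$ elements.

Every $v\in V$ is critical for $\rho\cup Y$, so the minimality of $\beta$ forces $\beta=\rho\cup Y$. Hence $U\subseteq Y$, and the sum of $\theta^{|U|}$ over the possible sets $U$ is at most $(1+\theta)^{k(w-1)}$.

**Summing up.** We sum (2) over all pairs $(\rho,V)$. Injectivity and the two counts give
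$$\binom rk Z_{\rm bad}\ \le\ M\,w^k\,\theta^k(1+\theta)^{k(w-1)}\,Z\ \le\ MA^kZ .$$
Since $\binom rk\ge(r/k)^k=(2A)^k$, it follows that $Z_{\rm bad}\le M2^{-k}Z\le Z/2$.

On the other hand, $Z=Z_{\rm bad}+\Pr[\tau(\boldsymbol\rho)=0]\le Z_{\rm bad}+1$. Thus $Z_{\rm bad}\le1$, and for every $t\ge1$,
$$2^t\Pr[\tau(\boldsymbol\rho)\ge t]\le Z_{\rm bad}\le1.\qquad\square$$

## 4 Learning with larger savings via decision lists

We first show how to learn $E$-lists. We then show that a randomly restricted circuit is an $E$-list, and combine the two statements.

### 4.1 Learning lists from equivalence queries

The next lemma combines Fact 2.2 with the familiar technique of moving incorrect rules to later levels, which is used for online learning of decision lists and nested differences (cf. [HSW90]).

**Lemma 4.1.** *There is an absolute constant $a$ such that, for $1\le E\le\ell$, the $E$-lists of either type over $\ell$ variables can be exactly learned from equivalence queries in deterministic time $\binom{2\ell}{\le E}^a$. In particular, there is an absolute constant $\varepsilon_0\in(0,1)$ such that the time is at most $2^{\ell/2}$ whenever $E\le\varepsilon_0\ell$.*

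*Proof.* Let $N\le\binom{2\ell}{\le E}$ be the number of terms of width at most $E$, and let $Q$ be the time bound in Fact 2.2. For each such term $T$, maintain a *level* $\lambda(T)$, initially 1, and a copy of the learner from Fact 2.2.

On input $x$, the hypothesis selects a term of least level among those that $x$ satisfies, breaking ties in a fixed order. It outputs the prediction of that term's copy. A counterexample is passed to the selected copy. If that copy would exceed $Q$ steps in total, or cannot continue, we increase the level of its term by one and start a fresh copy.

Let the target be $(T_1,\varphi_1),\dots,(T_L,\varphi_L)$. We may assume that its terms are distinct, so $L\le N$. We claim that $\lambda(T_j)\le j$ for all $j$ throughout the run.

Suppose this has held so far, and that $\lambda(T_j)=j$. Every example given to the current copy for $T_j$ arrived while $T_1,\dots,T_{j-1}$ all had level less than $j$. The example therefore satisfies $T_j$ and none of those terms, so it is labeled by $\varphi_j$. Thus the copy has seen a legitimate sequence of counterexamples for $\varphi_j$, and it will not be replaced. This proves the claim.

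Every input satisfies some $T_j$, so a term of level greater than $N$ is never selected. At most $N(N+1)$ copies are started, and each receives at most $Q+1$ counterexamples. The total time, including evaluations, is $\mathrm{poly}(N,Q,\ell)$.

The last assertion follows from $\binom{2\ell}{\le\varepsilon_0\ell}\le2^{2\ell\,\mathrm H(\varepsilon_0/2)}$, where $\mathrm H$ is the binary entropy function. $\square$

### 4.2 Restricted circuits are lists

**Lemma 4.2.** *Let $F$ be a size-$S$ depth-$(d+1)$ $G\circ\mathsf{AC}^0$ circuit, where $d\ge2$ and $G$ is a degree-$\Delta$ gate. Put $w=\lceil\log 2S\rceil$. For integers $1\le b\le w$ and $t\ge1$, let*
$$p=\frac{b}{24\,(48w)^{d-1}},\qquad E=\max\left\{2^{d+1}t,\ 2^{b+1}w^2\Delta\right\}.$$
*Except with probability $d\,2^{w-t}$ over $\boldsymbol\rho\leftarrow\mathcal R_p$, the function $F\upharpoonright\boldsymbol\rho$ is an $E$-list of the same type as $G$.*

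*Proof.* Write $p=p_1p_2$, where $p_1=\frac1{48}(48w)^{-(d-2)}$ and $p_2=b/(24w)$. We generate $\boldsymbol\rho$ by drawing $\boldsymbol\rho_1\leftarrow\mathcal R_{p_1}$ and then drawing $\boldsymbol\rho_2\leftarrow\mathcal R_{p_2}$ on the remaining variables.

**First stage: The lower layers.** Each of the $M\le S$ inputs of $G$ is an AND or an OR, possibly of fan-in one, of nodes of depth at most $d-1$. Regard $G$ together with these gates as one gate $H$, and apply Fact 2.4 with $e=d-1$ and size bound $2^w$.

Except with probability $(d-1)2^{w-t}$, we obtain a decision tree for $F\upharpoonright\boldsymbol\rho_1$ of depth $u=2^{d-1}t$. Each leaf $\pi$ is labeled by a function
$$G(g_{\pi,1},\dots,g_{\pi,M}),$$
where every $g_{\pi,i}$ is an AND or an OR of depth-$w$ decision trees. So every $g_{\pi,i}$ is a CNF or a DNF of width at most $w$. Fix such an outcome $\rho_1$, and regard the $g_{\pi,i}$ as functions of all the variables it leaves free.

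**Second stage: The layer below the output.** Apply Theorem 3 with $p_2$ to the family at each leaf. Since $p_2\le1/24$, we have $\theta\le8p_2$ and $w\theta\le b/3$. Hence
$$w\theta(1+\theta)^{w-1}\le e^{2w\theta}\le e^{2b/3}\le2^b,$$
and so $A\le2^b$. Also $k\le w$. The degree bound in Theorem 3 is therefore $D\le2^{b+1}w^2$.

There are at most $2^u$ leaves. By a union bound, except with probability $2^u\cdot2^{-(u+t)}=2^{-t}$, the restriction $\boldsymbol\rho_2$ has a $(u+t)$-cover for the family at every leaf.

**Assembling the list.** For each leaf $\pi$, go through the members $\sigma$ of its cover in order, skipping those inconsistent with $\pi$. For each, append the term $\pi\cup\sigma$, restricted by $\boldsymbol\rho_2$. Its width is at most $2u+t\le2^{d+1}t$.

Suppose this is the first term that an input satisfies. Then the input reaches the leaf $\pi$ and lies in the cell of $\sigma$. On that cell the functions $g_{\pi,i}$ equal integer polynomials $q_i$ of degree at most $D$. Substitute the $q_i$ into the polynomial that defines $G$, reducing modulo 2 in the $\mathbb F_2$ case. The result is a PTF or an $\mathbb F_2$ polynomial of degree at most $\Delta D\le E$ that agrees with $F$ on all such inputs. We attach it to the term. $\square$

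### 4.3 The general learning result: Proof of Theorem 1

The outer algorithm is that of [ST17, Lemma 3.1]: learn separately on parallel subcubes, and memorize those where learning fails. We include the analysis for our parameters.

**Parameters.** Let $m=n/(C\log S)^{d-1}$, so that the desired savings is $mb$. Let $w=\lceil\log2S\rceil\le3\log S$. The hypothesis $b\ge1$ implies
$$m\ge2(C\log S)^2,\qquad 2^b\Delta\le\frac{m}{(C\log S)^2},\qquad \max\{b,d\}\le\log n\le w .$$
Apply Lemma 4.2 with this $b$ and with $t=3\lceil mb\rceil\le6mb$. For $C\ge288$,
$$\frac{pn}{2^d}\ \ge\ \frac{mb}{48}\left(\frac C{288}\right)^{d-1}\ \ge\ \frac{C}{13824}\,mb . \tag{3}$$
The two quantities that define $E$ satisfy
$$2^{d+1}t\le12\cdot2^d\,mb,\qquad 2^{b+1}w^2\Delta\le 18m/C^2 .$$
By (3), a sufficiently large absolute constant $C$ therefore ensures that
$$E\le\varepsilon_0\,pn/2\qquad\text{and}\qquad pn\ge8mb\ge12 .$$
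Since $2w\le m$, the failure probability in Lemma 4.2 is at most $2^{2w-3mb}\le2^{-2mb}$.

**The algorithm.** Choose $K\subseteq[n]$ by including each variable independently with probability $p$, and let $\ell=|K|$. For each of the $2^{n-\ell}$ assignments to the variables outside $K$, run a copy of the learner from Lemma 4.1 on the corresponding subcube.

The hypothesis sends an input to the copy for its subcube, and counterexamples are routed in the same way. If a copy exceeds $2^{\ell/2}$ steps, replace it by a table that memorizes counterexamples. Such a table costs at most $\mathrm{poly}(n)\cdot2^\ell$ steps in total.

**Running time.** By a Chernoff bound, $\ell<pn/2$ with probability at most $e^{-pn/8}\le1/4$. Call a subcube *exceptional* if $F$ is not an $E$-list on it. By Lemma 4.2 and Markov's inequality, the probability over $K$ that more than a $4\cdot2^{-2mb}$ fraction of the subcubes are exceptional is at most $1/4$.

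With probability at least $1/2$, neither event occurs. In that case $E\le\varepsilon_0\ell$, so only exceptional subcubes are memorized. For every sequence of counterexamples the total time is then at most
$$\mathrm{poly}(n)\left(2^{n-\ell/2}+4\cdot2^{n-2mb}\right)\le\mathrm{poly}(n)\cdot2^{n-2mb}\le2^{n-mb}.$$
The last step uses $m\ge(C\log n)^2$.

If this time bound is exceeded, we restart with a new $K$. After $\lceil\log(1/\delta)\rceil$ attempts the failure probability is at most $\delta$. $\square$

### 4.4 Narrow DNFs: Proof of Theorem 2

Here we use Theorem 3 with $p$ close to 1. By Lemma 4.1 and Observation 2.1, it suffices to show that $F$ is an $E$-list.

Put $k=\lceil\log2M\rceil$ and $\eta=(k/n)^{1/(w+1)}$. Then $E=\min\{n,34\eta n\}$ and $\eta n\ge1$. Every function is an $n$-list, so we may assume that $34\eta<1$.

Let $\kappa=8\eta$ and $p=1-\kappa$. Then $1+\theta\le4/\kappa$, so $A\le2w(4/\kappa)^w$. The degree bound in Theorem 3 satisfies
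$$D\le4w^2k\,(2\eta)^{-w}=4w^22^{-w}\,\eta n\le5\eta n .$$

Let $t=\lceil2\kappa n\rceil+2$. By Markov's inequality, $\boldsymbol\rho\leftarrow\mathcal R_p$ fixes at most $2\kappa n$ variables with probability at least $1/2$. Suppose that every set of at most $2\kappa n$ variables had an assignment $\rho$ with $\tau(\rho)\ge t$. Then
$$\Pr[\tau(\boldsymbol\rho)\ge t]\ge\tfrac12\cdot2^{-2\kappa n}>2^{-t},$$
contradicting Theorem 3. So there is a set $J$ of at most $2\kappa n$ variables all of whose assignments have $(t-1)$-covers.

Concatenate these covers. The resulting terms cover the cube and have width at most
$$2\kappa n+t-1\le32\eta n+2\le E .$$
On each cell, every input of the output gate equals an integer polynomial of degree at most $D$. Hence $F$ agrees on that cell with a PTF or an $\mathbb F_2$ polynomial of degree at most $D\le E$. $\square$

## 5 Conclusion

Switching to decision lists in place of decision trees leaves a logarithmic factor more variables free, and this factor carries over to the savings of the learner. Several questions remain.

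- Can all polynomial-size depth-four circuits be learned with savings $\Omega(n)$? By Appendix A, the degree in Theorem 3 cannot remain polynomial in $w$ and $\log M$ as $pw$ grows, so sharpening its constants will not be enough.
- Can the algorithm of Theorem 1 be made deterministic? Its only use of randomness is the choice of $K$.
- Theorem 2 gives time $2^{o(n)}$ for polynomial-size depth-three circuits with bottom fan-in $o(\log n)$. Is this possible with bottom fan-in $\Theta(\log n)$?

## A The degree in Theorem 3 must be exponential in $pw$

**Proposition A.1.** *Let $M=\big\lfloor\big((1-p)^{-w}/16\big)^{1/3}\big\rfloor$, and suppose $M\ge1$. There are $M$ DNFs of width $w$ for which the conclusion of Theorem 3 fails for every degree bound $D<M-1$.*

*Proof.* Take $4M^3$ disjoint blocks of $w$ variables, and divide them into $M$ groups of $4M^2$ blocks. Let $g_i$ be the OR of the parities of the blocks in group $i$. This is a DNF of width $w$. Put $F=g_1\wedge\dots\wedge g_M$.

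With probability at least $1-4M^3(1-p)^w\ge3/4$, every block keeps a free variable under $\boldsymbol\rho\leftarrow\mathcal R_p$. In that case $F\upharpoonright\boldsymbol\rho$ has $\mathrm{AND}_M\circ\mathrm{OR}_{4M^2}$ as a subfunction, up to negations of inputs. This function has threshold degree at least $M$ [MP69].

If the conclusion of Theorem 3 holds with degree bound $D$, then $\tau(\boldsymbol\rho)\le1$ with probability at least $3/4$. Since AND is an LTF, Observation 2.1 then bounds the threshold degree of $F\upharpoonright\boldsymbol\rho$ by $D+1$. Some restriction lies in both events, so $D\ge M-1$. $\square$
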